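\documentclass[10pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\tF}{\tilde{\mathcal F}}
\newcommand{\tW}{\tilde W}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\Law}{\mathcal L}
\newcommand{\Ptwo}{\mathcal P_2}
\newcommand{\Htwo}{\mathcal H^2}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title[A cost-independent bound on the effect of common noise]{A Cost-Independent Bound on the Effect of Common Noise in Mean Field Games with Weakly Monotone Terminal Coupling}
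\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider mean field games in $\R^d$ with additive noise, quadratic control cost, and a convex, weakly monotone terminal cost with Lipschitz gradient. We show that a common noise of intensity $\eps$ changes the equilibrium feedback at time $t$ by at most $\eps\sqrt{\kappa d/(T-t)}$ in root mean square over the population. Here $\kappa=2$, however steep the cost. For potential games $\kappa=1$ suffices and is optimal, while for general games no $\kappa<\pi/2$ is possible. It follows that continually re-solving the game without common noise tracks the equilibrium within a deterministic distance of order $\eps$. Over all potential games, with no bound on steepness, this approximation is minimax optimal: no procedure that knows the game without common noise only to finite accuracy has a smaller worst-case error.
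\end{abstract}

\maketitle

\section{Introduction}

Mean field games (MFG), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e, and Caines \cite{HMC}, describe the equilibria of a continuum of identical players who interact through their distribution. We study the following model, called the $\eps$-MFG:
\begin{equation}\label{mfg}
\begin{cases}
\hat\alpha\in\arg\min_\alpha\E\big[\int_0^T\frac12|\alpha_t|^2dt+g(X^\alpha_T,m_T)\big],\\
dX^\alpha_t=\alpha_tdt+\sigma dW_t+\eps d\tW_t,\quad X_0^\alpha=\xi,\\
m_t=\Law(X^{\hat\alpha}_t\,|\,\tW_s,\ s\le t).
\end{cases}
\end{equation}
When $g$ is convex and weakly monotone, with Lipschitz gradient, the equilibrium is unique and has the feedback form $\hat\alpha_t=-\U^\eps(t,X_t,m_t)$ \cite{Ahuja,ARY2}. The case $\eps=0$ is much easier to solve, because the flow $(m_t)$ is then deterministic.

Ahuja, Ren, and Yang \cite{ARY} proposed to approximate the $\eps$-MFG by means of the $0$-MFG. For smooth costs they expand the equilibrium to first order and prove that $\U^\eps-\U^0=o(\eps)$. To this order, a player may observe the current distribution and act as if no further common shocks will come. We call this the \emph{re-solving strategy}. The constants in \cite{ARY} depend on a bound $K$ for the derivatives of $\partial_xg$. Weak monotonicity, now usually called displacement monotonicity, has since led to a general theory of the master equation \cite{GMMZ,BMM,Meynard}, and rates have been obtained for vanishing individual noise \cite{TZ,YDT}. In all the estimates for MFG that we know, the effect of the noise is controlled through the regularity of the cost.

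A terminal cost often stands in for a constraint, and then $K$ is very large. This raises two questions about the approach of \cite{ARY}. Can a steep cost turn a small common noise into a large change of strategy? And if steepness is not bounded, how much does the $0$-MFG reveal about the $\eps$-MFG?

Our first result is that no such amplification occurs. Under the assumptions above,
\begin{equation}\label{intro}
\int|\U^\eps(t,x,m)-\U^0(t,x,m)|^2m(dx)\le\frac{\kappa d\,\eps^2}{T-t},
\end{equation}
with $\kappa=2$ in general and $\kappa=1$ for potential games. The right side does not involve $g$, $m$, or $\sigma$. We deduce that the re-solving strategy stays within a deterministic distance of the equilibrium, whatever the size of the realized shocks.

We answer the second question exactly for potential games. Suppose that all the sub games of the $0$-MFG are known to an accuracy $\delta>0$. As $\delta\to0$, the best achievable worst-case error for the initial feedback of the $\eps$-MFG does not vanish. Its supremum over initial laws is $\eps\sqrt{d/T}$, which is what \eqref{intro} guarantees with no correction at all. The reason is that the common noise converts a steep penalty into a free energy that the $0$-MFG does not see, as in Fixman's correction for stiff molecular bonds \cite{Fixman}. We also show that games without a potential can be strictly more sensitive, since for them \eqref{intro} requires $\kappa\ge\pi/2$. We do not determine their optimal constant within $[\pi/2,2]$.

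The closest earlier result that we know is due to Darbon and Langlois \cite[Section 4.2]{DL}, who bound the distance between the mean and the mode of a log-concave posterior. Through the Cole--Hopf formula, this is the analogue of \eqref{intro}, with $\kappa=1$, for a convex control problem in finite dimension with isotropic noise. That formula is not available for \eqref{mfg}: the common noise acts on only $d$ directions of an infinite-dimensional state, and there may be no potential.

Our main tool is a Riccati equation along the equilibrium. We combine it with the monotonicity computation behind Lions' Lipschitz estimates for master equations (see \cite{BLL}). For symmetric matrices, similar integral identities appear in the adjoint method \cite{Evans,CG,CD} and in stochastic localization \cite{EMZ}.

Section \ref{setup} recalls the model, and Section \ref{results} presents the results. Section \ref{burgers} proves the key estimate, a vanishing viscosity bound for the Burgers system with monotone data. The remaining proofs are in the Appendices.

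\section{Mean field game with common noise}\label{setup}

\subsection{Notations and assumptions}
Fix $T>0$, $d\ge1$, and $\sigma,\eps\ge0$. We work on a product space $\Omega^0\times\tilde\Omega$. The first factor carries the square integrable initial state $\xi$ and the $d$-dimensional Brownian motion $W$. The second carries the $d$-dimensional Brownian motion $\tW$, with filtration $(\tF_t)$. The full filtration is $(\F_t)$, and $\E^0$ is the expectation over $\Omega^0$.

Controls belong to the space $\Htwo$ of progressively measurable processes with $\|\alpha\|_{\Htwo}^2=\E\int_0^T|\alpha_t|^2dt<\infty$. We will often use that
\begin{equation}\label{mart}
T\,\E|\alpha_0|^2\le\|\alpha\|_{\Htwo}^2\qquad\text{if $\alpha$ is a martingale.}
\end{equation}
Let $\Ptwo$ be the space of laws on $\R^d$ with finite second moment, with the Wasserstein metric $\mathcal W_2$. The mean of $m$ is $\bar m$, and $\|\cdot\|_m$ is the norm of $L^2(m)$.

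Write $G=\partial_xg$. We call $g$ \emph{admissible} if it satisfies the following conditions, which are the four basic assumptions of \cite{ARY}.
\begin{itemize}
\item[(A1)] (Lipschitz in $x$ and $m$) $|G(x,m)-G(x',m')|\le K(|x-x'|+\mathcal W_2(m,m'))$ for some $K<\infty$.
\item[(A2)] (Convexity) $g(\cdot,m)$ is convex for every $m$.
\item[(A3)] (Weak monotonicity) $\E\la G(X,\Law(X))-G(X',\Law(X')),X-X'\ra\ge0$ for all $X,X'\in L^2$.
\end{itemize}
The game is \emph{potential} if, for some $\G:\Ptwo\to\R$, the map $X\mapsto\G(\Law(X))$ has Fr\'echet gradient $G(X,\Law(X))$ on $L^2$. In that case (A3) says that this map is convex.

\subsection{Well-posedness and the decoupling function}
By the stochastic maximum principle, the equilibrium is $\hat\alpha=-Y$, where
\begin{equation}\label{fbsde}
X_t=\xi-\int_0^tY_sds+\sigma W_t+\eps\tW_t,\qquad Y_t=\E[G(X_T,m_T)|\F_t],\qquad m_t=\Law(X_t|\tF_t).
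\end{equation}

\begin{thm}[\cite{Ahuja,ARY2}; see {\cite[Theorems 1 and 2]{ARY}}]\label{wp}
For admissible $g$, the system \eqref{fbsde} has a unique solution. There is a deterministic measurable function $\U^\eps$, Lipschitz in $(x,m)$ uniformly in $t$, such that $Y_t=\U^\eps(t,X_t,m_t)$. The same function serves for every initial time and every initial state.
\end{thm}

We write $\U^{\sigma,\eps}$ or $\U^\eps_g$ when $\sigma$ or $g$ varies. For a potential game, set
$$J(\alpha)=\tfrac12\|\alpha\|_{\Htwo}^2+\E\,\G(\Law(X_T^\alpha|\tF_T)).$$
Bounding the convex terminal term below by its tangent at $\hat\alpha$ and using \eqref{fbsde}, we get
\begin{equation}\label{strong}
J(\alpha)\ge J(\hat\alpha)+\tfrac12\|\alpha-\hat\alpha\|_{\Htwo}^2\qquad\text{for all }\alpha\in\Htwo.
\end{equation}

\section{Uniform analysis}\label{results}

\subsection{A bound independent of the terminal cost}
From now on $\kappa=1$ if the game is potential, and $\kappa=2$ otherwise. Our first main result allows both noise levels to vary.

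\begin{thm}\label{main}
Let $g$ be admissible, $\sigma\ge\sigma'\ge0$, and $\eps\ge\eps'\ge0$. For all $t<T$ and $m\in\Ptwo$,
\begin{equation}\label{bound}
\|\U^{\sigma,\eps}(t,\cdot,m)-\U^{\sigma',\eps'}(t,\cdot,m)\|_m^2\le\frac{\kappa d\,(\sigma^2-\sigma'^2+\eps^2-\eps'^2)}{T-t}.
\end{equation}
\end{thm}
\begin{proof}See Appendix \ref{pmain}.\end{proof}

\begin{remark}
Even for a fixed admissible cost, the difference can be of exact order $\eps$. Take $d=1$, $g(x,m)=x\,\bar m^+$, and an initial law with mean zero. By homogeneity, $Y$ is proportional to $\eps$. For $\eps>0$ it is a nonnegative martingale with $Y_0>0$, since $Y\equiv0$ would give $Y_T=\eps\tW_T^+$. The $o(\eps)$ estimate in \cite[Proposition 6]{ARY} therefore needs the differentiability used in its proof.
\end{remark}

The bound remains independent of $g$ when a running cost $f(X_t,m_t)$ is added to \eqref{mfg}, provided that $\partial_xf$ is cocoercive. Theorem \ref{wp} holds for such games as well \cite{ARY2}.

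\begin{thm}\label{running}
Let $f$ and $g$ be admissible. Suppose that for some $\ell>0$ the map $\mathbf R(X)=\partial_xf(X,\Law(X))$ satisfies
\begin{equation}\label{coco}
\E|\mathbf R(X)-\mathbf R(X')|^2\le\ell^2\,\E\la\mathbf R(X)-\mathbf R(X'),X-X'\ra\qquad\text{for all }X,X'\in L^2.
\end{equation}
Then \eqref{bound} holds with $1/(T-t)$ replaced by
$$\ell\coth(\ell(T-t))\,\big[1+\log\cosh(\ell(T-t))\big].$$
Here $\kappa=1$ if both $f$ and $g$ have potentials, and $\kappa=2$ otherwise.
\end{thm}
\begin{proof}See Appendix \ref{pmain}.\end{proof}

By the Baillon--Haddad theorem \cite{BC}, \eqref{coco} holds for every admissible potential $f$, with $\ell^2$ a Lipschitz constant of $\mathbf R$. We do not claim that the dependence on $\ell$ is sharp. In all other statements $f=0$.

\subsection{The re-solving strategy}
When all players re-solve, the state follows
$$d\check X_t=-\U^0(t,\check X_t,\Law(\check X_t|\tF_t))dt+\sigma dW_t+\eps d\tW_t,\qquad\check X_0=\xi.$$
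This equation has Lipschitz coefficients, so it is well-posed. Let $X^\eps$ and $X^0$ be the equilibrium states of the $\eps$-MFG and the $0$-MFG.

\begin{cor}
Let $g$ be admissible. For almost every path of the common noise and all $t\le T$,
\begin{equation}\label{track}
\big(\E^0|X^\eps_t-\check X_t|^2\big)^{1/2}\le2\eps\sqrt{\kappa d}\,\big(\sqrt T-\sqrt{T-t}\big).
\end{equation}
Moreover, $\E|X^\eps_t-X^0_t|^2\le16\,d\,\eps^2t$.
\end{cor}
\begin{proof}
The difference of two solutions of the $0$-MFG started at time $t$ satisfies
$$\E\la\Delta X_t,\Delta Y_t\ra=\E\la\Delta X_T,\Delta Y_T\ra+\E\int_t^T|\Delta Y_s|^2ds\ge0.$$
Hence $\U^0(t,\cdot,\cdot)$ satisfies (A3). For a fixed path of the common noise, $D_t=X^\eps_t-\check X_t$ is absolutely continuous in $L^2(\Omega^0)$. Add and subtract $\U^0(t,X^\eps_t,m_t)$ in its derivative. Monotonicity and Theorem \ref{main} give
$$\frac12\frac{d}{dt}\E^0|D_t|^2\le\big(\E^0|D_t|^2\big)^{1/2}\,\eps\sqrt{\frac{\kappa d}{T-t}},$$
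and \eqref{track} follows. It\^o's formula and monotonicity also give $\E|\check X_t-X^0_t|^2\le d\eps^2t$. The last claim follows because $\sqrt T-\sqrt{T-t}\le\sqrt t$ and $1+2\sqrt2<4$.
\end{proof}

\subsection{Steep penalties and free energy}\label{steep}
We next describe the mechanism that makes Theorem \ref{main} sharp. Let $d=1$ and $\eps>0$. Take smooth convex functions $\phi_1,\dots,\phi_n$ on $\R$ and $\Psi(z,h)$ on $\R\times\R^n$, all with bounded first and second derivatives. Assume that $\Psi$ is nondecreasing in each $h_i$, and that $\Psi(z,h)\ge\Psi(0,h)+c|z|-C$ for some $c,C>0$. For $\theta>0$ define
\begin{equation}\label{pot}
H_i(m)=\int\phi_i(y-\bar m)\,m(dy),\qquad\G_\theta(m)=\Psi(\bar m/\theta,H(m)).
\end{equation}
This potential is convex on $L^2$, with gradient
\begin{equation}\label{grad}
G(x,m)=\frac1\theta\,\partial_z\Psi+\sum_i\partial_{h_i}\Psi\cdot\Big(\phi_i'(x-\bar m)-\int\phi_i'(y-\bar m)\,m(dy)\Big).
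\end{equation}
The gradient is Lipschitz and nondecreasing in $x$, so it defines an admissible cost $g_\theta$.

As $\theta\to0$, the penalty forces the terminal mean to zero. The shape $H$ of the distribution then responds to the free energy
$$\bar\Psi(h)=-\eps^2\log\int_\R e^{-\Psi(z,h)/\eps^2}dz.$$
This function is convex, because marginals of log-concave functions are log-concave \cite{Prekopa}. It is nondecreasing and has bounded first and second derivatives. Thus the potential $\bar\Psi\circ H$ also defines an admissible cost, which we call $\bar g$.

\begin{thm}\label{stiff}
In this setting, for every $\sigma\ge0$ and $m\in\Ptwo$,
$$\U^\eps_{g_\theta}(0,\cdot,m)-\int\U^\eps_{g_\theta}(0,y,m)\,m(dy)\longrightarrow\U^0_{\bar g}(0,\cdot,m)\quad\text{in }L^2(m)\text{ as }\theta\to0.$$
\end{thm}
\begin{proof}See Appendix \ref{pstiff}.\end{proof}

The population thus moves toward shapes for which the penalty tolerates a wider range of means. Without common noise it has no reason to do so, since it can hit the target mean exactly.

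\subsection{Optimality}
Exact knowledge of $\U^0$ determines $G$, and with it the $\eps$-MFG. We ask what can be recovered when $\U^0$ is known only approximately.

\begin{definition}
A function $\V(t,x,\mu)$ is \emph{$\delta$-accurate} for $g$ if
$$(T-t)\,\|\V(t,\cdot,\mu)-\U^0_g(t,\cdot,\mu)\|_\mu\le\delta\,(1+|\bar\mu|)\qquad\text{for all }t<T,\ \mu\in\Ptwo.$$
The left side is the error in the players' expected terminal positions. The \emph{minimax error} is
$$\err(m,\delta)=\inf_{\mathsf P}\ \sup_{g,\V}\ \|\mathsf P(\V)-\U^\eps_g(0,\cdot,m)\|_m.$$
Here $\mathsf P$ ranges over all maps with values in $L^2(m)$, $g$ over admissible potential costs, and $\V$ over functions that are $\delta$-accurate for $g$. The map $\mathsf P$ may depend on $\sigma,\eps,T,m$, and $\delta$.
\end{definition}

\begin{thm}\label{minimax}
For all $d\ge1$, $\sigma\ge0$, and $\eps,T>0$,
$$\sup_{m\in\Ptwo}\ \lim_{\delta\downarrow0}\ \err(m,\delta)=\eps\sqrt{d/T}.$$
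The uncorrected choice $\mathsf P(\V)=\V(0,\cdot,m)$ achieves this value. In particular, $\kappa=1$ is optimal in Theorem \ref{main} for potential games.
\end{thm}
\begin{proof}See Appendix \ref{pminimax}.\end{proof}

The costs in the proof are smooth, but their Lipschitz constants diverge as $\delta\to0$. There is therefore no conflict with \cite{ARY}, where $K$ is fixed. Our last result shows that the distinction between the two values of $\kappa$ is necessary.

\begin{thm}\label{gap}
For all $d\ge1$, $\sigma\ge0$, and $\eps,T>0$,
$$\frac\pi2\le\sup_{g\ \mathrm{admissible},\ m\in\Ptwo}\ \frac{T}{d\,\eps^2}\,\|\U_g^\eps(0,\cdot,m)-\U_g^0(0,\cdot,m)\|_m^2\le2.$$
\end{thm}
\begin{proof}See Appendix \ref{pgap}.\end{proof}

\section{Connection to the Burgers system}\label{burgers}

Let $F:\R^n\to\R^n$ be Lipschitz and monotone. Let $B$ be a Brownian motion in $\R^n$ with covariance $\Sigma$, possibly singular. The system
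\begin{equation}\label{fin}
X_t=\xi-\int_0^tY_sds+B_t,\qquad Y_t=\E[F(X_T)|\F_t]
\end{equation}
has a unique solution by Lemma \ref{stab}. It describes the characteristics of the Burgers system
\begin{equation}\label{pde}
\partial_tu-Du\,u+\frac12\sum_{i,j}\Sigma_{ij}\partial^2_{ij}u=0,\qquad u(T,\cdot)=F.
\end{equation}

\begin{prop}\label{key}
Let $B=B'+B''$, where $B'$ and $B''$ are independent Brownian motions with covariances $\Sigma'$ and $\Sigma''$. Let $(X,Y)$ and $(X',Y')$ solve \eqref{fin} with the same $\xi$ and with noises $B$ and $B'$. Then
$$T\,\E|Y_0-Y_0'|^2\le\kappa\tr\Sigma'',$$
where $\kappa=1$ if $F$ is a gradient and $\kappa=2$ otherwise.
\end{prop}

In terms of \eqref{pde}, the viscous and inviscid solutions differ by at most $\sqrt{2\tr\Sigma/(T-t)}$ at every point. The case in which $F$ is a gradient, $\Sigma'=0$, and $\Sigma''$ is a multiple of the identity corresponds to the bound of \cite{DL}.

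\begin{proof}
Suppose first that $F\in C_b^\infty$ and that $\Sigma'$ is positive definite. Then \eqref{pde} has a smooth solution $u$ with bounded derivatives. Indeed, the maximum principle bounds each component, and Duhamel's formula then bounds the derivatives (see also \cite[Chapter VII]{LSU}). Let $u'$ be the solution for $\Sigma'$. We have $Y_t=u(t,X_t)$ and $Y'_t=u'(t,X'_t)$. Put
$$\tau=T-t,\qquad A_t=Du(t,X_t),\qquad A'_t=Du'(t,X_t'),\qquad\Sigma''=\sum_ie_ie_i^\top.$$

\emph{Step 1: comparison.} The differences $\Delta X=X-X'$ and $\Delta Y=Y-Y'$ satisfy
$$d\Delta X=-\Delta Y\,dt+dB'',\qquad d\Delta Y=A\,dB''+(A-A')\,dB'.$$
Let $\Phi_t=\la\Delta X_t,\Delta Y_t\ra-\tau|\Delta Y_t|^2$. In It\^o's formula the terms $|\Delta Y|^2dt$ cancel, so $\Phi$ has drift
\begin{equation}\label{drift}
\sum_i\big(\la e_i,Ae_i\ra-\tau|Ae_i|^2\big)-\tau\tr\big((A-A')\Sigma'(A-A')^\top\big).
\end{equation}
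Since $\Phi_T\ge0$ and $\Delta X_0=0$, it follows that
\begin{equation}\label{step1}
T\,\E|\Delta Y_0|^2\le\sum_i\E\int_0^T\big(\la e_i,A_te_i\ra-\tau|A_te_i|^2\big)dt.
\end{equation}
Each integrand is at most $|e_i|^2/(4\tau)$, but this bound is not integrable. The next two steps bound the integral itself.

\emph{Step 2: a constraint on $A$ and its transpose.} Apply the same computation to two solutions driven by $B$ and started at time $t$ from $x$ and $x'$. The drift of $\Phi$ is now nonpositive, so
$$\la x-x',u(t,x)-u(t,x')\ra\ge\tau|u(t,x)-u(t,x')|^2.$$
Letting $x'\to x$ shows that $I-2\tau A_t$ has operator norm at most one. So does its transpose. Therefore, for every $e\in\R^n$,
\begin{equation}\label{transp}
\tau\la e,A_te\ra\le|e|^2,\qquad\tau|A_t^\top e|^2\le\la e,A_te\ra.
\end{equation}

\emph{Step 3: the Riccati equation.} Differentiating \eqref{pde} gives $dA_t=A_t^2dt+dM_t$, with $M$ a martingale. It\^o's formula for $\tau\la e,A_te\ra$ yields
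\begin{equation}\label{budget}
\E\int_0^T\big(\la e,A_te\ra-\tau\la A_t^\top e,A_te\ra\big)dt=T\,\E\la e,A_0e\ra\le|e|^2.
\end{equation}
Suppose that $F$ is a gradient. Then $S=A-A^\top$ solves a linear backward equation with drift $AS+SA^\top$ and $S_T=0$, so $S=0$. The integrands in \eqref{step1} and \eqref{budget} coincide, which gives $\kappa=1$. In general, Young's inequality and \eqref{transp} give
$$\la e,Ae\ra-\tau\la A^\top e,Ae\ra\ge\la e,Ae\ra-\frac\tau2|A^\top e|^2-\frac\tau2|Ae|^2\ge\frac12\big(\la e,Ae\ra-\tau|Ae|^2\big),$$
and we obtain $\kappa=2$.

\emph{Step 4: approximation.} For Lipschitz $F$, take $F_k$ from Lemma \ref{approx}. A solution for $F$ solves the system for $F_k$ with residual $F(X_T)-F_k(X_T)$, which tends to zero in $L^2$. By Lemma \ref{stab}, the estimate passes to the limit.

If $\Sigma'$ is singular, add $\eta\hat B$ to both noises, where $\hat B$ is an independent standard Brownian motion. Subtracting $\eta\hat B$ from the resulting states gives solutions of the original systems with residuals $O(\eta)$. Let $\eta\to0$ and use Lemma \ref{stab} again.
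\end{proof}

\appendix

\section{Stability and approximation for monotone systems}

Let $\mathbf G$ be a Lipschitz monotone map on $L^2(\F_T;\R^n)$. The two cases we need are $\mathbf G(X)=F(X)$ and $\mathbf G(X)=G(X,\Law(X|\tF_T))$. Given $\xi$ and $B$, we say that $(X,Y)$ is a \emph{solution with residual} $\rho\in L^2(\F_T)$ if
$$X_t=\xi-\int_0^tY_sds+B_t,\qquad Y_t=\E[\mathbf G(X_T)+\rho\,|\,\F_t].$$

\begin{lem}\label{stab}
There is a unique solution $(X,Y)$ with residual zero. Any solution $(X',Y')$ with residual $\rho$ satisfies $\E|Y_0-Y_0'|^2\le\E|\rho|^2$.
\end{lem}
\begin{proof}
For $Y\in\Htwo$, define $X$ by the forward equation and set $\mathcal T(Y)_t=Y_t-\E[\mathbf G(X_T)|\F_t]$. The map $\mathcal T$ is Lipschitz, and
$$\la\Delta\mathcal T,\Delta Y\ra_{\Htwo}=\|\Delta Y\|_{\Htwo}^2+\E\la\Delta\mathbf G,\Delta X_T\ra\ge\|\Delta Y\|_{\Htwo}^2.$$
Hence $\mathcal T$ has a unique zero $Y$, and $\|Y-Y'\|^2_{\Htwo}\le\|\mathcal T(Y')\|^2_{\Htwo}\le T\,\E|\rho|^2$. Now use \eqref{mart}.
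\end{proof}

\begin{lem}\label{approx}
Every Lipschitz monotone $F:\R^n\to\R^n$ is a pointwise limit of monotone maps $F_k\in C_b^\infty$ with $|F_k|\le|F|+1$. If $F$ is a gradient, the $F_k$ can be chosen to be gradients.
\end{lem}
\begin{proof}
Let $\mathcal N_k$ be the normal cone operator of the closed ball of radius $k>|F(0)|$. The domain of $F^{-1}$ meets the interior of this ball. By the sum theorem \cite{BC}, the operator $F^{-1}+k^{-1}I+\mathcal N_k$ is maximal monotone. It is also strongly monotone. Its inverse $\hat F_k$ is therefore everywhere defined, monotone, $k$-Lipschitz, and bounded by $k$. If $F$ is a gradient, all these operators are subdifferentials.

The point $y=\hat F_k(x)$ satisfies $y=F(x-\lambda y)$ with $\lambda\ge1/k$, and $\lambda=1/k$ if $|y|<k$. Monotonicity gives $\la F(x)-y,y\ra\ge0$, so $|y|\le|F(x)|$. Thus $\lambda=1/k$ for large $k$, and $\hat F_k(x)\to F(x)$. Finally, mollify $\hat F_k$ at scale $k^{-2}$.
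\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{running}}\label{pmain}

\begin{proof}[Proof of Theorem \ref{main}]
By time homogeneity we may take $t=0$. Let $\xi$ have law $m$. Realize the noises through independent Brownian motions as
$$\sigma W=\sigma'W'+\sqrt{\sigma^2-\sigma'^2}\,W'',\qquad\eps\tW=\eps'\tW'+\sqrt{\eps^2-\eps'^2}\,\tW''.$$
Take $N$ independent copies of $(\xi,W',W'')$, and keep one pair of common noises. Define $F$ on $\R^{Nd}$ by
$$F(x)_i=G\Big(x_i,\frac1N\sum_j\delta_{x_j}\Big).$$
This map is Lipschitz. It is monotone by (A3), applied to the joint law $\frac1N\sum_i\delta_{(x_i,x'_i)}$. In the potential case it is the gradient of $N\G(\frac1N\sum_j\delta_{x_j})$. Proposition \ref{key} applies to the two levels of noise, with
$$\tr\Sigma''=Nd\,(\sigma^2-\sigma'^2+\eps^2-\eps'^2).$$

At either level, let $(X^i,Y^i)$ be the copies of the solution of \eqref{fbsde}. Let $m_T^N$ be the empirical law of the $X_T^i$. Together the copies solve \eqref{fin} with residual $\rho^i=G(X_T^i,m_T)-G(X_T^i,m_T^N)$, and
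$$\E|\rho|^2\le NK^2\,\E\,\mathcal W_2^2(m_T,m_T^N)=o(N).$$
Here we used the law of large numbers conditionally on the common noise, and dominated convergence with the bound $4\int|x|^2m_T(dx)$. Lemma \ref{stab} and Proposition \ref{key} now give
$$\sqrt N\,\|\U^{\sigma,\eps}(0,\cdot,m)-\U^{\sigma',\eps'}(0,\cdot,m)\|_m\le\sqrt{\kappa\tr\Sigma''/T}+o(\sqrt N).$$
Divide by $\sqrt N$ and let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{running}]
The backward equation for $N$ particles gains a drift $-R(X_t)dt$, where $R$ is built from $\partial_xf$ as $F$ is built from $G$. By \eqref{coco}, $|\Delta R|^2\le\ell^2\la\Delta R,\Delta X\ra$. Accordingly, $R$ is added to the left side of \eqref{pde}.

Assume first that the data are smooth and the noise is nondegenerate. Repeat the proof of Proposition \ref{key} with $\tau(t)=\ell^{-1}\tanh(\ell(T-t))$, which satisfies $\dot\tau=\ell^2\tau^2-1$. The drift \eqref{drift} gains the term
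$$-\ell^2\tau^2|\Delta Y|^2+2\tau\la\Delta Y,\Delta R\ra-\la\Delta X,\Delta R\ra\le-|\ell\tau\Delta Y-\ell^{-1}\Delta R|^2\le0.$$
Hence \eqref{transp} still holds, and so does \eqref{step1} with $\tau(0)$ in place of the factor $T$. The Riccati equation becomes $dA=(A^2-DR)dt+dM$, where $\la e,DR\,e\ra\ge0$. The integral in \eqref{budget} is therefore at most
$$\tau(0)\,\E\la e,A_0e\ra+\E\int_0^T\ell^2\tau^2\la e,A_te\ra\,dt\le|e|^2\big(1+\log\cosh(\ell T)\big).$$
The rest of Step 3 is unchanged, and gives the stated constant.

It remains to justify the limits. The construction in Lemma \ref{approx} preserves the inequality for $R$. Indeed, that inequality is strong monotonicity of $R^{-1}$, and it survives mollification by Jensen's inequality. In particular all approximations of $R$ are $\ell^2$-Lipschitz.

In Lemma \ref{stab}, the running term adds $\E\int_0^T\la\Delta R_t,\Delta X_t\ra dt\ge0$ to $\la\Delta\mathcal T,\Delta Y\ra_{\Htwo}$. So $\Delta Y\to0$ in $\Htwo$ when the terminal residual and the running residual $(\rho_t)$ tend to zero in $L^2$ and $\Htwo$. Then also
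$$\Delta Y_0=\frac1T\,\E\Big[\int_0^T\big(\Delta Y_t+(T-t)(\Delta R_t-\rho_t)\big)dt\,\Big|\,\F_0\Big]\to0\quad\text{in }L^2.$$
Step 4 and the limit $N\to\infty$, with norms divided by $\sqrt N$, follow as before.
\end{proof}

\section{Proof of Theorem \ref{stiff}}\label{pstiff}

\begin{proof}
Let $p_r$ be the centered Gaussian density with variance $\eps^2r$. We use the logarithmic transformation \cite{Fleming}. If $\psi$ has bounded first and second derivatives and $dZ_t=a_tdt+\eps d\tW_t$, with $a\in\Htwo$ adapted to $(\tF_t)$, then
\begin{equation}\label{log}
\E\Big[\frac12\int_s^{s+r}a_t^2dt+\psi(Z_{s+r})\,\Big|\,\tF_s\Big]\ge-\eps^2\log\big(p_r*e^{-\psi/\eps^2}\big)(Z_s),
\end{equation}
with equality for a suitable control. The function $\psi$ may depend on an $\tF_s$-measurable parameter.

Let $\nu_h(dz)=e^{(\bar\Psi(h)-\Psi(z,h))/\eps^2}dz$. The growth and Lipschitz assumptions on $\Psi$ bound the first moments of these probability measures uniformly in $h$. For $\psi=\Psi(\cdot/\theta,h)$, a change of variables gives
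\begin{equation}\label{conv}
\big(p_r*e^{-\psi/\eps^2}\big)(y)=\theta e^{-\bar\Psi(h)/\eps^2}\int p_r(y-\theta z)\,\nu_h(dz).
\end{equation}
The last integral is within $C_r\theta$ of $p_r(y)$, uniformly in $y$ and $h$.

Let $J_\theta$ and $\bar J$ be the functionals $J$ for $g_\theta$ and $\bar g$, with initial law $m$. Let $\beta^*$ be the equilibrium control of the $0$-MFG for $\bar g$. The potential $\bar\Psi\circ H$ is translation invariant. Hence $\E^0\beta_t^*=0$, and $\beta^*$ is also the equilibrium control of the $\eps$-MFG for $\bar g$. In particular, \eqref{strong} holds for $\bar J$ at $\beta^*$.

\emph{Upper bound.} Use a control $\beta^*+a$, with $a$ adapted to $(\tF_t)$. The terminal value of $H$ is deterministic and does not depend on $a$. Optimizing over $a$ with \eqref{log} and \eqref{conv}, we get for small $\theta$
\begin{equation}\label{up}
\min J_\theta\le\bar J(\beta^*)-\eps^2\log\theta-\eps^2\log\big(p_T(\bar m)-C_T\theta\big).
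\end{equation}

\emph{Lower bound.} Write the minimizer of $J_\theta$ as $\hat\alpha=a+\beta$, with $a_t=\E^0\hat\alpha_t$. The two parts are orthogonal in $\Htwo$, and the conditional mean $Z_t=\bar m_t$ satisfies $dZ_t=a_tdt+\eps d\tW_t$. By \eqref{grad}, $\beta$ is a martingale bounded uniformly in $\theta$. Since
$$X_t-Z_t=\xi-\bar m+\int_0^t\beta_sds+\sigma W_t,$$
the process $h_t=H(m_t)$ satisfies $|h_T-h_{T-r}|\le C\sqrt r$ almost surely for $0<r<T$. Here $C$ does not depend on $\theta$ or $r$.

Replace $h_T$ by $h_{T-r}$ in the terminal cost, apply \eqref{log} and \eqref{conv} on $[T-r,T]$, and then restore $h_T$ inside $\bar\Psi$. Both $\Psi$ and $\bar\Psi$ are Lipschitz in $h$, so
$$\min J_\theta\ge\bar J(\beta)-\eps^2\log\theta-C\sqrt r+\E\Big[\frac12\int_0^{T-r}a_t^2dt-\eps^2\log\big(p_r(Z_{T-r})+C_r\theta\big)\Big].$$
By \eqref{log} on $[0,T-r]$, the last expectation is at least $-\eps^2\log(p_T(\bar m)+C_r\theta)$. Combining this with \eqref{up} and \eqref{strong} gives
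$$\frac12\|\beta-\beta^*\|_{\Htwo}^2\le C\sqrt r+\eps^2\log\frac{p_T(\bar m)+C_r\theta}{p_T(\bar m)-C_T\theta}.$$
Let $\theta\to0$ and then $r\to0$. By \eqref{mart}, $\beta_0\to\beta_0^*$ in $L^2$, which is the claim.
\end{proof}

\section{Proof of Theorem \ref{minimax}}\label{pminimax}

\begin{proof}
By Theorem \ref{main}, the uncorrected choice has error at most $\eps\sqrt{d/T}+\delta(1+|\bar m|)/T$. For the lower bound we build $n$ games that are almost identical without common noise, and that the common noise moves in almost orthogonal directions. Let $d=1$ until the last step, and set
$$a=\eps/\sqrt T,\qquad b=aT.$$
Fix $n\ge3$ and $\eta\in(0,a)$. We will choose $\Lambda\ge1$ large, then $L\ge2$ large, and finally $\theta$ small.

\emph{Step 1: the games.} Let $\xi$ take values in $\{0,L,\dots,nL\}$, with $q_i:=\mathbb P(\xi\ge iL)=n^{-2i}$. Let $m$ be its law. For $1\le i\le n$, the functions
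$$v_i=\frac{\mathbf 1_{\{\xi\ge iL\}}-q_i}{\sqrt{q_i(1-q_i)}}$$
are centered unit vectors in $L^2(m)$. For $i<j$ they satisfy $0\le\la v_i,v_j\ra\le\sqrt{q_j/q_i}\le1/n$.

Let $\phi$ be smooth and convex, with $\phi(y)=y^+$ for $|y|\ge1$. Put
$$\phi_i(y)=\frac{\phi\big(y+\bar m-(i-\frac12)L\big)}{\sqrt{q_i(1-q_i)}}-c_i,$$
with $c_i$ chosen so that $H_i(m)=0$. The gradient of $X\mapsto H_i(\Law(X))$ at $\xi$ is $v_i$.

Let $s=\Lambda^{-2}$ and $h^*=\max(0,h_1,\dots,h_n)$. For $1\le j\le n$ define
$$\Psi_j^0(z,h)=\Lambda\max\big\{h^*,\ |z|-s+h_j,\ |z|-s+h^*-b\big\}.$$
Let $\Psi_j$ and $\Psi_*$ be the convolutions of $\Psi_j^0$ and $\Lambda h^*$ with a product of even smooth densities supported in $[-s,s]$. Then $\Psi_j^0\le\Psi_j\le\Psi_j^0+2/\Lambda$. The difference $\Psi_j^0-\Lambda h^*$ lies between $\Lambda(|z|-s-b)^+$ and $\Lambda(|z|-s)^+$. Hence
\begin{equation}\label{sand}
\Psi_*(h)+\Lambda(|z|-b-s)^+\le\Psi_j(z,h)\le\Psi_*(h)+\Lambda|z|.
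\end{equation}
Each $\Psi_j$ satisfies the assumptions of Section \ref{steep}. Let $g_{j,\theta}$ and $\bar g_j$ be the corresponding costs.

\emph{Step 2: without common noise.} Consider the $0$-MFG started from $(t,\mu)$, and let $\tau=T-t$. Let $J_j$ be the functional $J$ for $g_{j,\theta}$. Let $J^-\le J_j\le J^+$ be the functionals given by the two outer terms of \eqref{sand}.

Both $J^\pm$ split into a problem for the mean and a problem for the centered state, and the latter is the same for both. Define
$$\omega(x)=\min_y\Big\{\frac{(x-y)^2}{2\tau}+\frac\Lambda\theta|y|\Big\},$$
so that $0\le\omega'(x)\le x/\tau$ for $x\ge0$. Then
$$\min J^+-\min J^-=\omega(|\bar\mu|)-\omega\big((|\bar\mu|-\theta(b+s))^+\big)\le\theta(b+s)|\bar\mu|/\tau.$$
Let $\alpha^j$ and $\alpha^+$ minimize $J_j$ and $J^+$. By \eqref{strong}, $\frac12\|\alpha^j-\alpha^+\|^2_{\Htwo}$ obeys the same bound. The triangle inequality and \eqref{mart} give
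\begin{equation}\label{close}
\tau^2\,\|\U^0_{g_{i,\theta}}(t,\cdot,\mu)-\U^0_{g_{j,\theta}}(t,\cdot,\mu)\|_\mu^2\le8\theta(b+s)|\bar\mu|.
\end{equation}
Thus, given $\delta>0$, the single function $\V=\U^0_{g_{1,\theta}}$ is $\delta$-accurate for all $n$ games once $\theta$ is small.

\emph{Step 3: with common noise.} Below, $C$ depends only on $\eps$ and $T$. Since $\Psi_j\ge\Lambda(|z|-s+h_j)^+$, we have
\begin{equation}\label{free}
\begin{aligned}
\bar\Psi_j(h)&\ge-\eps^2\log\big(2(-h_j)^++2s+2\eps^2/\Lambda\big)\\
&\ge-\eps^2\log(2b)-a\big((-h_j)^+-b\big)-C/\Lambda.
\end{aligned}
\end{equation}
The second line uses concavity of the logarithm and $\eps^2/b=a$. On the other hand, if all $h_i\le0$ and $h_j=-b$, then $\Psi_j(z,h)\le2/\Lambda$ for $|z|\le b$. In that case $\bar\Psi_j(h)\le-\eps^2\log(2b)+2/\Lambda$.

In the $0$-MFG for $\bar g_j$, try the constant control $-av_j$. Its terminal state is $\xi-bv_j+\sigma W_T$. By dominated convergence, the terminal value of $H_i$ tends to $-b\la v_i,v_j\ra\le0$ as $L\to\infty$. So, for large $L$, the equilibrium control $\beta$ satisfies
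$$\bar J(\beta)\le\tfrac T2a^2-\eps^2\log(2b)+3/\Lambda.$$

Put $r=-\la v_j,\beta_0\ra$. Since $H_j$ is convex on $L^2$ and $\beta$ is a martingale,
$$H_j(m_T)\ge\E[v_j(X_T-\xi)]=-Tr.$$
By \eqref{mart} and \eqref{free},
$$\bar J(\beta)\ge\tfrac T2\|\beta_0\|_m^2-\eps^2\log(2b)-aT(r^+-a)-C/\Lambda.$$
Comparing the two bounds gives $\|\beta_0\|_m^2-2ar^++a^2\le C/\Lambda$. Choose $\Lambda$ so that $C/\Lambda\le\eta^2$. Since $\eta<a$, this forces $r>0$, and then $\|\beta_0+av_j\|_m\le\eta$. By Theorem \ref{stiff}, for all small $\theta$ the centered part of $\U^\eps_{g_{j,\theta}}(0,\cdot,m)$ is within $2\eta$ of $av_j$.

\emph{Step 4: conclusion.} For any $v\in L^2(m)$,
$$\max_j\|v-av_j\|_m^2\ge\frac1n\sum_j\|v-av_j\|_m^2\ge a^2\Big(1-\Big\|\frac1n\sum_jv_j\Big\|_m^2\Big)\ge a^2\Big(1-\frac2n\Big).$$
Apply this to the centered part of $\mathsf P(\V)$. Centering is a contraction, and $m$ does not depend on $\theta$. Therefore
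$$\err(m,\delta)\ge a\sqrt{1-2/n}-2\eta\qquad\text{for every }\delta>0.$$

In dimension $d$, use the initial law $m^{\otimes d}$, and let the $j$-th potential be the sum of the $j$-th one-dimensional potential over the $d$ marginals. The system \eqref{fbsde} decouples by coordinates. Estimate \eqref{close} holds in each coordinate, and the lower bound is multiplied by $\sqrt d$. Let $n\to\infty$ and $\eta\to0$.
\end{proof}

\section{Proof of Theorem \ref{gap}}\label{pgap}

\begin{proof}
The upper bound is Theorem \ref{main}. For the lower bound it suffices to treat $d=1$, by summing costs over coordinates as above. Fix $0<c<\pi/2$. We first construct an example for \eqref{fin} and then embed it in a game.

\emph{Step 1: a linear system.} Let $V\subset L^2(0,\infty)$ consist of the functions $e^{-s}P(s)$, with $P$ a polynomial of degree at most $n$. Let $A_0=-d/ds$ on $V$. For $v\in V$,
$$\la v,A_0v\ra=\frac12v(0)^2,\qquad\big((I+\tau A_0)^{-1}v\big)(0)=\frac1\tau\int_0^\infty e^{-s/\tau}v(s)\,ds.$$
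Consequently,
$$\int_0^\infty\big\la(I+\tau A_0)^{-1}v,A_0(I+\tau A_0)^{-1}v\big\ra\,d\tau=\frac12\iint\frac{v(r)v(s)}{r+s}\,dr\,ds.$$
The supremum of the double integral over the unit sphere of $L^2(0,\infty)$ is $\pi$, by Hilbert's inequality and its sharpness \cite[Chapter IX]{HLP}. Laguerre functions are dense, so we can choose $n$ and a unit vector $v\in V$ for which the expression exceeds $c$. By Fatou's lemma, the left side still exceeds $c$ when $A_0$ is replaced by $A=A_0+aI$ with small $a>0$.

Let $Q(x)=\la x,Ax\ra\ge a|x|^2$. Let $\zeta_\tau$ be a Gaussian vector with the law of $\int_0^\tau(I+rA)^{-1}v\,d\tW_r$. As $\tau\to\infty$, it converges in law to a Gaussian vector $\zeta_\infty$ with $\E Q(\zeta_\infty)>c$. Choose $\eta\in(0,1)$ and $M>0$ such that
$$q=\min\{(1-\eta)Q,M\},\qquad\gamma(\tau)=\E q(\zeta_\tau)$$
satisfy $\gamma(\infty)>c$. The function $q$ is even, has convex sublevel sets, and has a finite Lipschitz constant $\ell_q$. Anderson's inequality \cite{Anderson} states that translating a centered Gaussian vector cannot increase the probability of a symmetric convex set. It gives
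\begin{equation}\label{and}
\E q(x+\zeta_\tau)\ge\gamma(\tau)\qquad\text{for all }x\in V.
\end{equation}

\emph{Step 2: turning fluctuations into a displacement.} For a horizon $S$, put $w_0=\sqrt{cS}$ and $\lambda=\max(M,\ell_q^2/a)/w_0^2$. Define $F$ on a subset of $V\times\R$ by $F(0,0)=0$ and
$$F(x,w)=\big(Ax,\ \lambda(w-w_0)-q(x)/w_0\big)\qquad\text{for }w\ge w_0.$$
Write $z=(x,w)$. Between two points of the half-space $\{w\ge w_0\}$ we have
$$\la\Delta F,\Delta z\ra\ge\tfrac12\big(a|\Delta x|^2+\lambda|\Delta w|^2\big),$$
because $\ell_q/w_0\le\sqrt{a\lambda}$. Between such a point and the origin,
$$\la F(z),z\ra=Q(x)-q(x)+(w-w_0)\big(\lambda w-q(x)/w_0\big)\ge\eta a|x|^2+\lambda(w-w_0)^2.$$
On the half-space, $F$ is Lipschitz and $|F(z)|\le C(|x|+w-w_0)$. Hence $\la\Delta F,\Delta z\ra\ge\mu|\Delta F|^2$ on the whole domain, for some $\mu>0$. Equivalently, $I-2\mu F$ is $1$-Lipschitz. Kirszbraun's theorem extends it to a $1$-Lipschitz map on $V\times\R$, and this extends $F$ to a Lipschitz monotone map.

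Consider \eqref{fin} on $[0,S]$ with $\xi=0$. Without noise the solution is zero. With the noise $(v,0)\tW$, first solve the triangular system in which the formula for $F$ is used for all $w$. Its first component gives
$$x_S=\int_0^S(I+(S-t)A)^{-1}v\,d\tW_t.$$
The second component is a scalar linear system. Let $q_t=\E[q(x_S)|\tF_t]$, $p_t=\E[w_S-w_0|\tF_t]$, and $\tau=S-t$. Its backward process is $y_t=\lambda p_t-q_t/w_0$, and $p_t=w_t-w_0-\tau y_t$. Thus
$$p_0=\frac{S(q_0-c)}{w_0(1+\lambda S)},\qquad dp_t=\frac{\tau\,dq_t}{w_0(1+\lambda\tau)}.$$
Integration by parts and \eqref{and} give
$$w_S-w_0=\frac1{w_0}\int_0^S\frac{q_t-c}{(1+\lambda(S-t))^2}\,dt\ge\frac1{w_0}\int_0^S\frac{\gamma(\tau)-c}{(1+\lambda\tau)^2}\,d\tau.$$
The product $\lambda S$ does not depend on $S$, and $\gamma(\infty)>c$. So the right side is positive for large $S$. The terminal state then lies in the half-space almost surely, and we have found the solution for the extended map $F$. Since $-Sy_0=\E w_S>w_0$, it satisfies $S|Y_0|^2>c$.

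Now rescale time to $[0,T]$ and multiply the state by $\eps\sqrt{T/S}$. Identify $V\times\R$ isometrically with $\R^k$, with norm $|z|_k^2=\frac1k\sum_jz_j^2$, so that $(v,0)$ becomes $\mathbf 1=(1,\dots,1)$. We obtain a Lipschitz monotone $F$ on $\R^k$. The solutions $(Z^\eps,Y^\eps)$ and $(Z^0,Y^0)$ of \eqref{fin}, started from zero with noises $\eps\tW\mathbf 1$ and $0$, satisfy
\begin{equation}\label{ex}
T\,|Y_0^\eps-Y_0^0|_k^2>c\,\eps^2.
\end{equation}
By Lemmas \ref{stab} and \ref{approx}, we may keep \eqref{ex} and assume that $|F_j|\le M'$ for all $j$ and some $M'<\infty$.

\emph{Step 3: embedding in a game.} Let $\psi$ be smooth and supported in $[-2,2]$, with $\psi(y)=y$ on $[-1,1]$. For $L\ge1$ define
$$\psi_j(x)=L\,\psi(x/L-4j),\qquad z_j(m)=k\int\psi_j\,dm,\qquad g(x,m)=\sum_jF_j(z(m))\,\psi_j(x)+\chi(x),$$
where $\chi'(x)=M'\sum_j\int_{-\infty}^x|\psi_j''|$. Conditions (A1) and (A2) hold, and $G$ is bounded uniformly in $L$. If $X$ and $X'$ have laws $m$ and $m'$, convexity gives
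\begin{align*}
\E\big[(G(X,m)-G(X',m'))(X-X')\big]&\ge\E\big[g(X,m)-g(X',m)+g(X',m')-g(X,m')\big]\\
&=\frac1k\sum_j\big(F_j(z(m))-F_j(z(m'))\big)\big(z_j(m)-z_j(m')\big)\ge0.
\end{align*}
So $g$ is admissible. For $|x-4jL|\le L$ we have $G(x,m)=F_j(z(m))+b_j$, with $b_j$ independent of $L$.

Let $\iota$ be $\F_0$-measurable and uniform on $\{1,\dots,k\}$. Let $m$ be the law of $\xi=4\iota L+Tb_\iota$, and set
$$X'_t=4\iota L+(T-t)b_\iota+Z_t^{\eps,\iota}+\sigma W_t,\qquad Y_t'=b_\iota+Y_t^{\eps,\iota}.$$
This pair solves \eqref{fbsde} with a residual that is bounded uniformly in $L$. We have $|\psi_j(4iL+y)|\le C|y|$ for all $y$, and $\psi_j(4iL+y)=y\mathbf 1_{\{i=j\}}$ for $|y|\le L$. By dominated convergence, $z(\Law(X'_T|\tF_T))\to Z^\eps_T$ almost surely as $L\to\infty$. The residual therefore tends to zero in $L^2$.

Lemma \ref{stab} gives $\U^\eps_g(0,\xi,m)-b_\iota-Y_0^{\eps,\iota}\to0$ in $L^2$. The same argument applies with $\eps=0$. By \eqref{ex},
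$$T\,\|\U^\eps_g(0,\cdot,m)-\U^0_g(0,\cdot,m)\|_m^2>c\,\eps^2$$
for large $L$. Since $c<\pi/2$ was arbitrary, the proof is complete.
\end{proof}

\end{document}
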